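# Sign Preservation and a Sharp Attenuation Bound for Normal-Likelihood Instrumental Variable Estimation with Right-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) analyses of right-censored event times often use a bivariate normal likelihood, which is inconsistent when the errors are not normal. In two recent studies of UK Biobank data, this likelihood gave a significant effect with the unexpected sign, and non-normality was suggested as the cause. We determine how much harm non-normality can do. If a single instrument has a linear regression on the covariates and is unrelated to censoring, no error distribution can reverse the sign of the limiting estimate. For normal instruments and event probability $p$, the ratio of the limit to the true effect ranges over exactly $(\underline\kappa(p),\infty)$. The bound $\underline\kappa(p)$ is explicit and decays only like $1/\{2\log(1/p)\}$. For effects near zero, the uncorrected posterior is asymptotically calibrated for a positive multiple of the effect, so its test of no effect has the nominal level. These results allow censoring to depend on the unobserved confounders. Counterexamples show that none of the three design assumptions can be dropped.

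**Keywords:** accelerated failure time model, censored data, instrumental variable, model misspecification, Tobit model.

## 1 Introduction

Instrumental variables are a standard remedy for unobserved confounding. With an uncensored outcome, the bivariate normal likelihood estimates the causal effect consistently whether or not the errors are normal. Censoring destroys this property. The resulting bias has been computed for particular error laws in the Tobit model, and it can be large (Arabmazar and Schmidt, 1982; Goldberger, 1983).

This sensitivity motivates semiparametric IV methods for the accelerated failure time (AFT) model. Zhuang et al. (2025) proposed censored two-stage least squares (cTSLS) and compared it with the parametric Bayesian IV (PBIV) method of Li and Lu (2015), which uses the normal likelihood. For the effect of blood pressure on time to cardiovascular disease, cTSLS gave $-1.97$ and PBIV gave $+1.03$. Both were significant. The authors found non-normal residuals and suggested that these may explain the disagreement. Cui et al. (2025) report a similar reversal with a similar explanation. It is natural to ask whether non-normal errors can have this effect and, if not, how far toward zero they can push the estimate.

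Existing theory for misspecified likelihoods gives partial guidance. Ruud (1983) and Li and Duan (1989) showed that slopes are estimated up to a common factor when the regressors have linear conditional means. Chang et al. (2025) proved that the factor is positive in binary choice models. We know of no sharp bound on its size for the censored normal likelihood. Testing and variable selection in misspecified survival models have been studied by DiRienzo and Lagakos (2001), Hattori (2012) and Rossell and Rubio (2023). In general, model-based variances need a sandwich correction, and misspecified credible sets do not have nominal coverage (Kleijn and van der Vaart, 2012).

This paper gives three results for the censored normal IV likelihood.

1. The limiting estimate has the sign of the causal effect (Theorem 1).
2. With normal instruments, the worst possible attenuation is an explicit function of the censoring rate (Theorem 2). At 89% censoring, more than 28% of the effect is retained. A Weibull likelihood can retain about 4%.
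3. Near the null, credible intervals need no variance correction (Theorem 3).

The second is the main result. We borrow the Jensen argument of Li and Duan (1989), the use of Gaussian integration by parts in Brillinger (1982), and the concave parametrization of Olsen (1978). The new step treats the likelihood equations as a moment problem, whose solution bounds the fitted information in terms of the censoring rate alone.

Section 2 states the model and these results. Section 3 gives counterexamples, Section 4 returns to the UK Biobank analysis, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Method

### 2.1 Notation and preliminaries

#### 2.1.1 Model and Assumptions

Let $Y$ and $C$ be the log event and log censoring times, $X$ the exposure, $Z$ the vector of instruments, and $D$ the vector of observed covariates, including the constant 1. We observe $n$ independent copies of $(\tilde Y,\delta,X,Z,D)$, where $\tilde Y=\min(Y,C)$ and $\delta=1\{Y\le C\}$. Put $p=P(\delta=1)$ and $q=1-p$. The IV–AFT model is
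$$X=\alpha^\top Z+\alpha_2^\top D+\epsilon_1,\qquad Y=\beta X+\beta_2^\top D+\epsilon_2 .$$
We assume $\alpha\neq0$, except in Theorem 3(i).

Replacing $Z$ by its residual from the population linear regression on $D$ changes neither the true nor the fitted causal coefficient. We therefore take $E(ZD^\top)=0$. With $m=\alpha^\top Z$, the reduced form is
$$X=m+v_1,\qquad Y=\beta m+v_2, \tag{1}$$
where $v_1$ and $v_2$ collect the errors and the terms in $D$. Write
$$\xi=(v_1,v_2,C,D),\qquad R=(X,Z^\top,D^\top)^\top,\qquad R_+=(\tilde Y,R^\top)^\top .$$
We use one regularity condition and three design assumptions.

- **(R)** $X,Y,C,Z,D$ have finite second moments, and $E(\delta R_+R_+^\top)$ is positive definite.
- **(A1)** $Z$ is independent of $(\epsilon_1,\epsilon_2,C)$ given $D$.
- **(A2)** $E(Z\mid D)=0$. That is, the original instruments have a linear regression on $D$.
- **(A3)** $E(Z\mid m,D)=km$ for some constant vector $k$.

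Assumption (A3) is automatic for a single instrument. Both (A2) and (A3) follow from

- **(G)** $Z$ is normal and independent of $D$.

The simulation designs of Zhuang et al. (2025) satisfy (R), (A1) and (G). We do not assume that $C$ is independent of the errors, or that follow-up covers the support of $Y$.

#### 2.1.2 The PBIV Likelihood

As in Smith and Blundell (1986), factor the bivariate normal model into a model for $X$ and a model for $Y$ given $X$. Define
$$V=X-a^\top Z-d_1^\top D,\qquad \mu=\pi^\top Z+cV+d_2^\top D,\qquad u=(\tilde Y-\mu)/\sigma .$$
Up to a constant, one observation has log-likelihood
$$\ell(\theta)=-\log s-\frac{V^2}{2s^2}-\delta\Big(\log\sigma+\frac{u^2}{2}\Big)+(1-\delta)\log\{1-\Phi(u)\}, \tag{2}$$
where $\theta=(a,\pi,d_1,d_2,c,s,\sigma)$. The PBIV model is the submodel $\pi=ba$, and $b$ is its causal coefficient. Its prior is assumed to be proper, with a continuous positive density. Let $L=E\ell$.

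**Lemma 1.** *Under (R), $L$ has a unique unrestricted maximizer $\theta^*$. If $a^*\ne0$ and $\pi^*=b^*a^*$, then the maximum likelihood estimator of $b$ converges in probability to $b^*$, and the PBIV posterior concentrates at $b^*$.*

The proof is in Appendix A. From now on, $V,\mu,u,c,s,\sigma$ are evaluated at $\theta^*$ unless stated otherwise.

### 2.2 The PBIV Limit under Non-Normal Errors

#### 2.2.1 Sign Preservation

Let $b_0=E(m\tilde Y)/E(m^2)$. This is the limit of two-stage least squares when censoring times are treated as event times.

**Theorem 1.** *Under (R) and (A1)–(A3), $a^*=\alpha$ and $\pi^*=b^*\alpha$, where*
$$\operatorname{sign}(b^*)=\operatorname{sign}(\beta),\qquad |b^*|\ge|b_0| .$$

The proof is in Appendix B. It rests on the generalized residual $r$ and its derivative $w$ in $u$:
$$r=\delta u+(1-\delta)\lambda(u),\qquad w=\delta+(1-\delta)\lambda'(u),\qquad \lambda=\frac{\phi}{1-\Phi}.$$
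As $Y$ increases, $r$ increases linearly until $Y$ crosses $C$. It then jumps upward by $g(u)=\lambda(u)-u>0$ and stays constant. This monotonicity does not depend on the error law.

#### 2.2.2 The Sharp Attenuation Bound

For $0<p<1$, let $t_p$ be the positive root of
$$(1-p)\,\lambda(1/t-t)=pt. \tag{3}$$
The root is unique, since the left side decreases from $\infty$ to $0$. Define
$$\underline\kappa(p)=\frac{1-p}{t_p^2}.$$

**Lemma 2.** *Under (R), $E(r^2)=E(w)$. If $p<1$, their common value $I$ satisfies $I<p/\underline\kappa(p)$.*

The equality says that the information identity for location survives misspecification. It reflects the familiar proportionality between the second mean derivative and the first variance derivative of a normal density (see Chesher, 1984). The inequality leads to the main theorem.

**Theorem 2.** *Assume (R), (A1), (G) and $\beta\neq0$. Then $0<p<1$ and*
$$b^*/\beta>\underline\kappa(p).$$
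*For each $p\in(0,1)$, every value in $(\underline\kappa(p),\infty)$ is attained by a model with one instrument, no covariates and a constant censoring time. As $p\to0$,*
$$\underline\kappa(p)\sim\frac{1}{2\log(1/p)} .$$

Lemma 2 and Theorem 2 are proved in Appendices C and D. The bound is approached when the effect is small and the event times form a tight cluster before the end of follow-up, with all other subjects censored.

**Table 1.** Values of the bound, obtained from (3) and rounded.

| Censoring rate | 25% | 50% | 75% | 89.3% | 99% |
|---|---|---|---|---|---|
| $\underline\kappa(p)$ | 0.78 | 0.60 | 0.41 | 0.28 | 0.14 |

For comparison, ignoring censoring gives $b_0=p\beta$ under (G), as in Greene (1981). With the first stage deleted, our proofs also give Theorem 2 for ordinary Tobit and lognormal regression with normal regressors.

#### 2.2.3 Asymptotic Calibration and Inference

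We next consider effects at the limit of detection. Neither (G) nor (A3) is needed, so there may be several discrete instruments.

Fix the law of $(\xi,Z)$, and let $(\alpha,\beta)$ in (1) be replaced by sequences with
$$\alpha_n\to\alpha,\qquad \sqrt n\,\beta_n\alpha_n\to h .$$
In the limiting law, $Y=v_2$. The quantities $\theta^*$, $p$ and $I$ below refer to that law. We assume the following.

- **(L)** The limiting law satisfies (R), (A1), (A2) and $p<1$, and has finite fourth moments. The matrix $\operatorname{Var}(Z\mid D)=Q$ is constant. Given $(v_1,C,D)$, the variable $v_2$ has a continuous density $f$ that is bounded by a constant.

The density condition is unnecessary when $\beta_n\equiv0$. Put $u_C=(C-\mu)/\sigma$ and
$$\kappa=\frac{p+\sigma E\{g(u_C)f(C\mid v_1,C,D)\}}{I},\qquad 
\Omega=\begin{pmatrix}s^2&cs^2\\ cs^2&c^2s^2+\sigma^2/I\end{pmatrix}.$$
Lemma 2 gives $\kappa>\underline\kappa(p)$.

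**Theorem 3.** *Assume (L).*

*(i) For any $\alpha$, including $\alpha=0$, the unrestricted maximum likelihood estimator satisfies*
$$\sqrt n\begin{pmatrix}\hat a-\alpha_n\\ \hat\pi-\kappa\beta_n\alpha_n\end{pmatrix}\xrightarrow{d}N(0,\Omega\otimes Q^{-1}).$$
*The corresponding block of the inverse of the average observed information converges to the same matrix $\Omega\otimes Q^{-1}$.*

*(ii) If $\alpha\neq0$, the equal-tailed $1-\varepsilon$ PBIV credible interval $[b_L,b_U]$ satisfies*
$$P(b_L>\kappa\beta_n)\to\varepsilon/2,\qquad P(b_U<\kappa\beta_n)\to\varepsilon/2 .$$

The proof is in Appendix E. Part (i) covers the weak instruments of Staiger and Stock (1997). It says that the reduced-form estimates behave as in a correctly specified normal IV model with effect $\kappa\beta_n$. By part (ii), the interval excludes zero with limiting probability $\varepsilon$ under the null. Otherwise it lies on the wrong side of zero with limiting probability at most $\varepsilon/2$.

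**Corollary 1.** *Let $\hat p$ be the observed event fraction. Under the conditions of Theorem 2 or Theorem 3(ii), the interval*
$$\big[\min(b_L,0)/\underline\kappa(\hat p),\ \max(b_U,0)/\underline\kappa(\hat p)\big]$$
*covers the causal effect with asymptotic probability at least $1-\varepsilon$.*

A null PBIV finding can therefore be converted into a bound on the effect that does not rely on normal errors.

## 3 Counterexamples

### 3.1 Sign reversal

**Theorem 4.** *For each of (A1), (A2) and (A3), there is a model that satisfies (R) and the other two assumptions, in which every maximizer of $L$ over the PBIV model has $b\beta<0$. In these models, $C$ is a function of $Z$, and the errors are independent of $(Z,D)$ and follow a mixture of two bivariate normal laws. In the examples for (A2) and (A3), $C$ is constant.*

With normal errors, PBIV would be correctly specified in all three designs. The reversals thus need both non-normality and a failure of a design assumption. The role of (A2) parallels its role for uncensored two-stage least squares under heterogeneous effects (Blandhol et al., 2022).

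### 3.2 Other working distributions

Suppose that the normal density in the second stage is replaced by another density $f_0$.

**Proposition 1.** *(i) Let $f_0$ be positive, log-concave and twice continuously differentiable, and put $\psi=-f_0'/f_0$. Suppose that $E\psi^2(u)=E\psi'(u)$ for every finitely supported law of $u$ that satisfies the uncensored likelihood equations $E\psi(u)=0$ and $E\{u\psi(u)\}=1$. Then $f_0$ is normal.*

*(ii) Let $f_0$ be the extreme value density, so that the second stage is a Weibull regression. In the setting of Theorem 2, the infimum of $b^*/\beta$ is at most $1-1/x_p$, where $(x_p-1)e^{x_p}=p/q$. This quantity is asymptotic to $p/e$ as $p\to0$.*

Part (i) shows that the identity behind Theorem 3 characterizes the normal family. Part (ii) shows that the logarithmic bound of Theorem 2 is not shared by all parametric AFT models. Theorem 4 and Proposition 1 are proved in Appendix F.

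## 4 Real Data Example: UK Biobank

We use only the summaries published by Zhuang et al. (2025). Their analysis has one instrument and 2,004 events among 18,761 subjects. The reported 95% intervals are $(-3.21,-0.73)$ for cTSLS and $(0.62,1.34)$ for PBIV.

Since (A3) holds automatically, Theorem 1 shows that non-normal errors alone cannot produce this disagreement in large samples. Here $\underline\kappa(\hat p)\approx0.28$. Under its conditions, Corollary 1 widens the PBIV interval to about $[0,4.8]$, which is still disjoint from the cTSLS interval.

Several explanations remain.

- Censoring may depend on the instrument. In that case, the marginal Kaplan–Meier estimator used by cTSLS is also unjustified.
- The instrument may have a nonlinear regression on the covariates. This can be checked, and adding the regression function to $D$ restores (A2).
- The structural model, or the follow-up condition needed by cTSLS, may fail.
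- The reported values may be far from their limits, through sampling error, the prior, or Markov chain error.

The published summaries do not distinguish among these.

## 5 Discussion

Under (A1)–(A3), non-normal errors multiply the PBIV limit by a positive factor. With normal instruments, the factor has a sharp lower bound and no upper bound. The normal likelihood is therefore reliable for the direction of an effect, while estimating its size still calls for a semiparametric method.

Our results have two limits. For non-normal instruments, the logarithmic bound is proved only for local effects, and at a fixed effect we have the bound $|b^*|\ge|b_0|$. We also treat right censoring only, so the partly interval-censored analysis of Cui et al. (2025), which uses 15 genetic instruments, is not covered.

# Appendices

We use the standard facts $\lambda'=\lambda g$ and $0<\lambda'<1$ (Sampford, 1953). They imply that $g$ is positive and decreasing, with $g(u)\le1+|u|$.

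We also use the following *convexity lemma* (Newey and McFadden, 1994, Theorem 2.7 and its proof). Suppose that concave functions on an open convex set converge pointwise, deterministically or in probability, to a finite function with a unique maximizer. Then the convergence is locally uniform, and maximizers eventually exist and converge, in the same sense.

## A Proof of Lemma 1

Following Olsen (1978), write $V/s=\vartheta_1^\top R$ and $u=\vartheta_2^\top R_+$. The first coordinates are $\vartheta_{11}=1/s$ and $\vartheta_{21}=1/\sigma$. The map $\theta\mapsto\vartheta$ is a diffeomorphism onto $\{\vartheta_{11}>0,\vartheta_{21}>0\}$, and
$$-\nabla_\vartheta^2\ell\succeq\operatorname{diag}(RR^\top,\ \delta R_+R_+^\top).$$
By (R), $L$ is strongly concave in $\vartheta$. Also $L\le\log\vartheta_{11}+p\log\vartheta_{21}$. Its superlevel sets are therefore compact, and it has a unique maximizer.

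Let $L_n$ be the sample average of $\ell$, and fix a neighborhood of $\theta^*$. By concavity and locally uniform convergence, there is an $\eta>0$ such that, with probability tending to one,

- $L_n\le L(\theta^*)-2\eta$ outside the neighborhood, and
- $L_n\ge L(\theta^*)-\eta$ on a fixed smaller neighborhood.

The smaller neighborhood has positive prior mass. The posterior mass outside the larger one is thus $O_p(e^{-n\eta})$, and the restricted maximizer lies inside it. Near $\theta^*$, the PBIV model is relatively closed and $b=a^\top\pi/|a|^2$ is continuous. This gives both claims. ∎

The first two derivatives of $\ell$ are locally dominated by a multiple of $1+|R_+|^2$. We may therefore differentiate under the expectation, which gives the likelihood equations
$$E(VZ)=0,\quad E(VD)=0,\quad EV^2=s^2,\quad E(rR)=0,\quad E(ru)=p. \tag{4}$$

## B Proof of Theorem 1

By (A1) and (A2), $E(Z\mid\xi)=0$. Hence (4) gives $a^*=\alpha$, and $V$ is a function of $\xi$.

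The vector $(\tilde Y,\delta,V,D)$ is a function of $(m,\xi)$. By (A1) and (A3), $E(Z\mid m,\xi)=km$. Since $\ell$ is concave in $\mu$, Jensen's inequality shows that replacing $\pi^*$ by $(k^\top\pi^*)\alpha$ does not decrease $L$. Uniqueness gives $\pi^*=b^*\alpha$. If $\beta=0$, the same argument conditional on $\xi$ gives $\pi^*=0$, and $b_0=0$ as well.

Now let $\beta>0$. The case $\beta<0$ follows on replacing $X$ by $-X$. Write $\mu=b^*m+\mu_0(\xi)$ and $m_0=(C-v_2)/\beta$. For fixed $\xi$, the residual is the following function of $m$:
$$r(m)=\begin{cases}\{(\beta-b^*)m+v_2-\mu_0\}/\sigma,& m\le m_0,\\ \lambda\{(C-b^*m-\mu_0)/\sigma\},& m>m_0.\end{cases} \tag{5}$$
At $m_0$ it jumps upward by $J=g\{(C-b^*m_0-\mu_0)/\sigma\}>0$.

Suppose that $b^*\le0$. Then $r$ is nondecreasing, and $r(m)\ne r(0)$ whenever $m\le m_0$ and $m\ne0$. That event has positive probability, since $E(\delta m^2)>0$. Therefore
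$$E(mr)=E[m\{r(m)-r(0)\}]>0,$$
which contradicts (4). Hence $b^*>0$.

Finally,
$$\sigma r=\tilde Y-b^*m-\mu_0+\sigma(1-\delta)g(u).$$
The last term is nondecreasing in $m$, because $b^*>0$ and $g$ is positive and decreasing. Multiplying by $m$ and taking expectations gives $0\ge E(m\tilde Y)-b^*Em^2$. Since $\tilde Y$ is also nondecreasing in $m$, we obtain $b^*\ge b_0\ge0$. ∎

## C Proof of Lemma 2

The relation $\lambda'=\lambda(\lambda-u)$ gives the pointwise identity
$$r^2-w=ru-\delta .$$
By (4), $Er^2=Ew$. The inequality is proved in two steps.

**Step 1: $\lambda'$ is strictly log-concave.** Put $\nu=1-\lambda'$. Then
$$g'=-\nu,\qquad(\log\lambda')'=g-\nu/g,\qquad \nu'=-(1-\nu)(g-\nu/g).$$
Differentiating again,
$$(\log\lambda')''=-\chi/g^2,\qquad \chi=\nu(1+2g^2)-g^2 .$$
At any zero of $\chi$ we have $\nu=g^2/(1+2g^2)$, and so
$$\chi'=\nu'(1+2g^2)+2g\nu(1-2\nu)=-\frac{2g^5(3+2g^2)}{(1+2g^2)^2}<0 .$$
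Thus $\chi(u_0)\le0$ would force $\chi<0$ on $(u_0,\infty)$.

As $u\to\infty$, put $x=u^{-2}$. The Mills ratio expansion $u/\lambda=1-x+3x^2-15x^3+105x^4+O(x^5)$ gives, up to $O(x^4)$,
$$ug=1-2x+10x^2-74x^3,\qquad g^2=x-4x^2+24x^3,$$
$$\nu=1-ug-g^2=x-6x^2+50x^3 .$$
Hence $\chi=6x^3+O(x^4)$, which is eventually positive. It follows that $\chi>0$ everywhere.

**Step 2: the moment problem.** Define $H$ on $(0,\infty)$ by $H\{\lambda(u)\}=\lambda'(u)$. Its derivative at $\lambda(u)$ is $(\log\lambda')'(u)$, so $H$ is strictly concave by Step 1. Being positive on a half-line, it is also strictly increasing.

Let $\bar l=E\{\lambda(u)\mid\delta=0\}$. Since $Er=0$, we have $E(u\mid\delta=1)=-q\bar l/p$. By (R), $u$ is not constant on $\{\delta=1\}$. Applying Jensen's inequality to each expression for $I$ gives
$$\frac{q\bar l^{\,2}}{p}=q\bar l^{\,2}+p\Big(\frac{q\bar l}{p}\Big)^2<Er^2=I=Ew\le p+qH(\bar l). \tag{6}$$

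The function $F(l)=p+qH(l)-ql^2/p$ is strictly concave, with $F(0+)>0$. Put $u_p=1/t_p-t_p$ and $l_p=\lambda(u_p)=pt_p/q$. Since $H(l_p)=l_p(l_p-u_p)$,
$$F(l_p)=p-pt_p^2-pt_pu_p=0 .$$
By (6), $F(\bar l)>0$, and so $\bar l<l_p$. Therefore
$$I<p+qH(l_p)=ql_p^2/p=p/\underline\kappa(p). \qquad∎$$

## D Proof of Theorem 2

**Lower bound.** Take $\beta>0$. Under (A1) and (G), $m$ is independent of $\xi$ and has a centered normal density $\phi_m$. In particular, $0<p<1$.

The function (5) is Lipschitz on each side of $m_0$, with derivative $(\beta\delta-b^*w)/\sigma$. Integrating by parts on the two half-lines turns $E(mr)=0$ into
$$b^*I=\beta p+\sigma E\{J\phi_m(m_0)\}. \tag{7}$$
Since $J>0$, Lemma 2 gives $b^*/\beta>p/I>\underline\kappa(p)$.

**Sharpness.** Let $D=1$, $C=0$ and $\alpha=1$. Let $Z,v_1,v_2$ be independent, with $Z$ and $v_1$ standard normal. Let $v_2=-1/t_p$ with probability $p_\beta$, and $v_2=1$ otherwise. For small $\beta>0$, we can choose $p_\beta\to p$ so that the event probability is exactly $p$. Condition (R) holds.

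As $\beta\downarrow0$, $L$ converges pointwise to the criterion of a limiting law. Under this law, $(\tilde Y,\delta)$ is independent of $R$. It equals $(-1/t_p,1)$ with probability $p$, and $(0,0)$ otherwise. The limiting criterion is strictly concave in $\vartheta$, because it contains $p\log\vartheta_{21}$ and $E(\delta RR^\top)$ is positive definite.

Consider the second-stage parameters $\sigma=1$ and $\mu\equiv-u_p$. They give $u=-t_p$ for events and $u=u_p$ for censored observations. By (3),
$$Er=-pt_p+q\lambda(u_p)=0,\qquad E(ru)=pt_p^2+pt_pu_p=p .$$
They therefore maximize the limiting criterion.

By the convexity lemma, the fitted parameters converge to these values. Hence $I\to p+qH(l_p)=p/\underline\kappa(p)$. Moreover, $|m_0|$ is of exact order $1/\beta$ and $E(J\mid v_2)=O(1/\beta)$, so the last term of (7) is $o(\beta)$. Thus $b^*/\beta\to\underline\kappa(p)$.

**The full range.** Now let $v_2$ take the values $-1,0,1$, with mass $\min(p,q)$ at $0$. Choose the other two masses so that the event probability is $p$. They have positive limits as $\beta\downarrow0$.

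Under the limiting law, events occur at both $-1$ and $0$, so $E(\delta R_+R_+^\top)$ is positive definite. The fitted parameters again converge. On $\{v_2=0\}$ we have $m_0=0$, so the last term of (7) stays bounded away from zero. Since $I\le1$, it follows that $b^*/\beta\to\infty$.

For fixed small $\beta$, mixtures of the two laws of $v_2$ all have event probability $p$. By the convexity lemma, $b^*$ is continuous in the mixing weight. Every value in $(\underline\kappa(p),\infty)$ is therefore attained.

**Heavy censoring.** As $p\to0$, (3) forces $t_p\to\infty$. Since $\log\lambda(1/t-t)=-t^2/2+O(1)$, we obtain $t_p^2\sim2\log(1/p)$. ∎

## E Proofs of Theorem 3 and Corollary 1

By Appendix B, the limiting law has $a^*=\alpha$ and $\pi^*=0$. That part of the argument uses neither (A3) nor $\alpha\ne0$. Let $\theta_n$ be $\theta^*$ with $a$ replaced by $\alpha_n$. At $\theta_n$, both $V$ and $\mu$ are fixed functions of $(v_1,D)$. Put $S_n=\sqrt n\,\nabla L_n(\theta_n)$.

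**Step 1: information.** The score for $(a,\pi)$ is $\zeta\otimes Z$, where $\zeta=(V/s^2-cr/\sigma,\ r/\sigma)^\top$. Under the limiting law, $\zeta$ is a function of $\xi$. By (4) and Lemma 2, $EV^2=s^2$, $E(Vr)=0$ and $Er^2=I$. The covariance of the score is therefore
$$K=\begin{pmatrix}s^{-2}+c^2I/\sigma^2&-cI/\sigma^2\\-cI/\sigma^2&I/\sigma^2\end{pmatrix}\otimes Q=\Omega^{-1}\otimes Q .$$

The negative Hessian of $\ell$ in $(a,\pi)$ is the same matrix with $(w,ZZ^\top)$ in place of $(I,Q)$. Its mean is also $K$. Every mixed derivative between $(a,\pi)$ and another parameter is $Z$ times a function of $\xi$, and so has mean zero. Thus $\mathcal H=-\nabla^2L(\theta^*)$ is block diagonal. It is positive definite by Appendix A.

**Step 2: the score under the local law.** When $Y=v_2+y$, the residual is
$$r_y=\{\min(v_2+y,C)-\mu\}/\sigma+g(u_C)1\{v_2+y>C\}.$$
Put $\Gamma(y,D)=E(r_y\mid D)$. By (L), $\Gamma$ is Lipschitz in $y$, with the integrable constant $1/\sigma+\|f\|_\infty E\{g(u_C)\mid D\}$. It is differentiable at zero, with $E\,\Gamma'(0,D)=\kappa I/\sigma$.

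Let $y_n=\beta_n\alpha_n^\top Z$. Then (A1), (A2) and dominated convergence give
$$\sqrt n\,E(Zr_{y_n})=\sqrt n\,E[Z\{\Gamma(y_n,D)-\Gamma(0,D)\}]\to\kappa IQh/\sigma .$$
The individual scores converge in $L^2$ to their values under the limiting law. The $(a,\pi)$ block of $S_n$ therefore converges in distribution to
$$N\Big(K\begin{pmatrix}0\\ \kappa h\end{pmatrix},\,K\Big). \tag{8}$$

The other scores are linear combinations of $DV$, $V^2-s^2$, $Dr$, $Vr$ and $ru-\delta$. Each has mean zero at $y=0$. As a function of $y$, each has derivative $O(1+|\xi|+|y|)$, apart from a possible jump at $y=C-v_2$ of size $O(1+v_1^2+C^2+|D|^2)$. Since $f$ is bounded, their means at $y_n$ are $O(n^{-1/2})$. Their variances are bounded, so $S_n=O_p(1)$.

**Step 3: part (i).** The convexity lemma gives $\hat\theta\to\theta^*$ in probability. The Hessian of $\ell$ is continuous in $\theta$ and locally dominated by a multiple of $1+|\xi|^2+|Z|^2$. Hence $-\nabla^2L_n\to\mathcal H$ in probability, uniformly on shrinking neighborhoods of $\theta^*$. Taylor's theorem gives
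$$\sqrt n(\hat\theta-\theta_n)=\mathcal H^{-1}S_n+o_p(1).$$
Part (i) follows from (8) and the block structure of $\mathcal H$.

**Step 4: part (ii).** Since $\alpha\ne0$, $\sqrt n\beta_n$ converges to some $z_0$, and $h=z_0\alpha$. Use local coordinates $a=\alpha_n+x/\sqrt n$ and $b=z/\sqrt n$, with a similar coordinate $\omega$ for the remaining parameters. Let $T$ be the injective linear map $T(x,z)=(x,z\alpha)$. Uniformly on compact sets,
$$n\{L_n(\theta)-L_n(\theta_n)\}=S_n^\top\tau-\tfrac12\tau^\top\mathcal H\tau+o_p(1),\qquad\tau=(T(x,z),\omega).$$

Strong concavity gives a constant $c_0>0$ such that, with probability tending to one and for all $\theta$,
$$n\{L_n(\theta)-L_n(\theta_n)\}\le O_p(1)\sqrt n\,|\vartheta-\vartheta_n|-c_0n|\vartheta-\vartheta_n|^2 .$$
Near $\theta^*$, the parametrization of the PBIV model is bi-Lipschitz, so this is an integrable Gaussian bound in the local coordinates. Away from $\theta^*$, it makes the posterior mass exponentially small, because the prior is proper.

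The posterior of $(x,z)$ is therefore within $o_p(1)$, in total variation, of the normal law with
$$\text{covariance }\ \Sigma=(T^\top KT)^{-1},\qquad\text{mean }\ \Sigma T^\top S_n^{(a,\pi)} .$$
By (8), this mean converges in distribution to $N\{(0,\kappa z_0),\Sigma\}$. The sampling covariance equals the posterior covariance, which proves (ii). ∎

**Proof of Corollary 1.** The function $\underline\kappa$ is continuous, so $\underline\kappa(\hat p)\to\underline\kappa(p)$ in probability. Under the conditions of Theorem 2, both credible limits converge to $b^*$, and $b^*/\beta>\underline\kappa(p)$. Coverage then tends to one.

Under the conditions of Theorem 3(ii), $\underline\kappa(\hat p)<\kappa$ with probability tending to one. On that event, $\kappa\beta_n\in[b_L,b_U]$ implies that $\underline\kappa(\hat p)\beta_n$ lies in $[\min(b_L,0),\max(b_U,0)]$. ∎

## F Proofs of Theorem 4 and Proposition 1

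### F.1 Proof of Theorem 4

Let $\eta=\pm1$ with equal probability, and let $v_1=s_0N$ with $N$ standard normal. Take $\eta$, $N$ and $(Z,D)$ to be independent. We leave $Z$ in its original, unresidualized form.

In each example, $Y$ is a linear function of $(Z,D)$ plus $\eta$. Jensen's inequality then gives $c=0$ in the unrestricted fit. Its second stage is thus the censored normal regression of $Y$ on $(Z,D)$, which does not depend on $s_0$.

Suppose that this regression is saturated in finitely many groups. Suppose also that one group has $Y=\eta$ and $C=0$, and that the others are never censored. Condition (R) holds, and the uncensored groups are fitted by their true means.

The fitted mean $\Delta$ of the censored group is not zero. Indeed, if $\Delta=0$, then $E(ru)=p$ gives $\sigma=1$. The mean equation for that group would then read $\lambda(0)=1$, whereas $\lambda(0)=\sqrt{2/\pi}$.

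**Failure of (A1).** Let $D=1$ and let $Z$ be uniform on $\{0,1\}$. Set
$$C=2(1-Z),\qquad X=Z+v_1,\qquad Y=\beta Z+\eta .$$
At $\beta=0$ we have $b^*=\Delta$. There are no ties between $Y$ and $C$, so the convexity lemma makes $b^*$ continuous at $\beta=0$. A small $\beta$ with sign opposite to $\Delta$ gives the reversal.

**Failure of (A2).** Let $D=(1,D_1)^\top$, and let $(D_1,Z)$ be uniform on
$$(-4,0),\qquad(-2,0),\qquad(0,1). \tag{9}$$
Set $C=0$, $X=Z+v_1$ and $Y=\beta Z+D_1+\eta$. At $\beta=0$ the fitted mean is $D_1+\Delta Z$, and the same argument applies. By continuity, we may add small independent noise to $Z$, so that it varies given $D$.

**Failure of (A3).** Let $D=1$, $C=0$ and $Z=(Z_1,Z_2)^\top$. Set $X=Z_1+v_1$ and $Y=Z_1+\eta$, so that $\beta=1$. If $Z$ were uniform on (9), the fitted mean would be $\mu_\circ(z)=z_1+\Delta z_2$.

Add the two points at which $(z_1,\mu_\circ(z))$ equals $(M^2,M)$ and $(M,M^2)$, and let $Z$ be uniform on all five points. For large $M$, the new groups are always censored. At the old second-stage optimum, they contribute a gradient of size $O\{M^2\lambda(-M/\sigma)\}$. The modulus of strong concavity is bounded below uniformly in $M$, so the optimum moves by an exponentially small amount. Consequently,
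$$\operatorname{Cov}(Z_1,\pi^{*\top}Z)=-M^4/25+O(M^3).$$
Fix $M$ so that this is negative, and let $s_0\to\infty$.

Put $\gamma=\pi-ca$. The set on which $a$ and $\gamma$ are linearly dependent is closed and contains the PBIV model. By Appendix A, $L$ attains a maximum on it. One point of this set combines $a=0$ with the unrestricted second stage. It falls short of the unrestricted maximum by
$$\tfrac12\log\{1+\operatorname{Var}(Z_1)/s_0^2\}\to0 .$$
At any restricted maximizer, the second-stage criterion is thus within $o(1)$ of its unrestricted maximum.

Now $\mu=\text{const}+\gamma^\top Z+cZ_1+cs_0N$. As a function of $\sigma$ and the coefficients of $(1,Z,N)$, the second-stage criterion does not depend on $s_0$. Hence $cs_0\to0$ and $\gamma\to\pi^*$. Given $\gamma$, the optimal first stage is $a=x\gamma$, where
$$x=\operatorname{Cov}(Z_1,\gamma^\top Z)/\operatorname{Var}(\gamma^\top Z)$$
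has a negative limit. For large $s_0$, every maximizer therefore lies in the PBIV model and has $b=c+1/x<0$.

In all three examples, the convexity lemma allows us to add small independent normal noise to $\eta$. In the third, this is done after choosing $M$ and before choosing $s_0$. The errors $(v_1,\eta-\beta v_1)$ then follow a mixture of two bivariate normal laws. ∎

### F.2 Proof of Proposition 1

(i) Consider the curve $u\mapsto(\psi,\ u\psi-1,\ \psi^2-\psi')$ in $\mathbb R^3$. By hypothesis, its convex hull contains no point $(0,0,x)$ with $x\ne0$. The origin is thus not an interior point of the hull. Hence some nonzero $(A_1,A_2,A_3)$ satisfies
$$A_1\psi+A_2(u\psi-1)+A_3(\psi^2-\psi')\ge0\quad\text{for all }u .$$
Multiplying by $f_0$ shows that $A_3f_0'-(A_1+A_2u)f_0$ is nondecreasing. A log-concave density has exponentially decaying tails, so this function tends to zero along sequences going to $+\infty$ and to $-\infty$. It therefore vanishes identically. It follows that $A_3\ne0$ and that $f_0'/f_0$ is affine, so $f_0$ is normal.

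(ii) The second-stage log-likelihood is $\delta(u-\log\sigma)-e^u$, which is concave in $\vartheta_2$. Equations (4) hold with $r=e^u-\delta$. Use the sharpness example of Appendix D, with $-x_p$ in place of $-1/t_p$.

The limiting criterion is strictly concave. Its likelihood equations are solved by $\sigma=1$ and a constant $\mu$ for which $e^u=1-1/x_p$ on events and $e^u=p/(qx_p)$ on censored observations. The jump of $r$ at $m_0$ equals 1, and $Ee^u=p$. Integration by parts therefore gives
$$b^*p=\beta E(\delta e^u)+\sigma E\phi(m_0).$$
As $\beta\downarrow0$, the last term is $o(\beta)$. By the convexity lemma and dominated convergence, $b^*/\beta\to1-1/x_p$. Finally, $(x_p-1)e^{x_p}=p/q$ gives $x_p-1\sim p/e$ as $p\to0$. ∎
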